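# The mincut of a random network with arbitrary capacities: a two-thirds law

Claude

*Autonomous unpublished manuscript*

## Abstract

Sibeyn's parallel maxflow algorithm relies on the fact that, under a condition on the capacities, a mincut of a random graph almost always cuts off only the source or only the terminal. We determine how much of this survives without the condition. Consider a directed or undirected random graph with $n$ vertices, edge probability $p$ and independent, identically distributed capacities. Let $K$ be the least number of vertices on the smaller side of a minimum $s$-$t$ cut. For every $p\ge 2/n$ we construct a distribution on integers of $O(\log^3 n)$ bits for which $P(K\ge k)=\Omega(k^{-2/3})$, for all $k$ up to a small constant times $n$. We then prove that $P(K\ge k)\le k^{-2/3}n^{o(1)}$ for every $p$ and every distribution. In particular, for $p\ge2/n$ the largest possible expectation of $K$ is $n^{1/3+o(1)}$.

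## 1 Introduction

This paper is about the position of the mincut in a random network. We first state the results and set up the model. Section 2 constructs the example, and section 3 shows that no distribution is much worse. In both sections the theorem is derived from a few lemmas, which are proved afterwards. Section 4 gives consequences. Standard tools and facts about the giant component are collected in appendix B. Logarithms are natural and $n$ is assumed to be large.

### 1.1 The mincut problem

A graph from $\mathcal G(n,p,X)$ has $n$ vertices, among them $s$ and $t$. Each ordered pair is an edge with probability $p$, and edges get independent capacities from a distribution $X$ on $[0,\infty)$. Both $p$ and $X$ may depend on $n$. We write $C$ for the mean of $X$ and $M$ for a bound on its values, when these exist.

A cut is a vertex set $S$ with $s\in S$ and $t\notin S$. Its capacity is the total capacity of the edges leaving $S$, and its *width* is $\min\{|S|,n-|S|\}$. We let $K$ be the least width of a mincut.

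Sibeyn [15] solves the maxflow problem in pseudo-polylog average parallel time when $np\ge\log^3 n$ and $M\le (np)^{1/5}C$. His starting point, theorem 2 of [15], is that then $K=1$ almost always. The algorithm tries to build a flow that saturates a cut of width 1, and calls a worst-case algorithm if this fails. The analyses of random networks by Grimmett and Welsh [8] and by Karp, Motwani and Nisan [10] also work where cut capacities concentrate around their means.

To drop the capacity condition, one would like to treat cuts of small width directly and argue that wide mincuts are rare. We determine how rare they are.

### 1.2 Approach and results

**Definition 1** *An event holds almost always (aa) if it fails with probability $n^{-\omega(1)}$.*

**Theorem 1** *There is a constant $\zeta>0$ with the following property. For every $p\ge 2/n$ there is a distribution $X$ on the positive integers, with $\log M=O(\log^3 n)$, such that*
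$$P(K\ge k)\ge \zeta k^{-2/3}\qquad\text{for all }1\le k\le\zeta n .$$

**Theorem 2** *For all $p$, $X$ and $k\ge1$,*
$$P(K\ge k)\le k^{-2/3}\exp\big(O(\sqrt{\log n\,\log\log n})\big),$$
*with an absolute implied constant. If $k\le n^{1-\delta}$ for a fixed $\delta>0$, the second factor can be replaced by $(\log n)^{O(1/\delta)}$.*

Both theorems also hold for undirected graphs. Theorem 2 gives no information when $k$ is below a certain power of $\log n$.

The exponent arises as follows. Insert the edges in order of decreasing capacity, and stop at average degree $1+x$.

- The giant component now has about $2xn$ vertices. With probability of order $x^2$, it contains $t$ while $s$ lies in another component of at least $x^{-2}$ vertices.
- If the remaining capacities decrease quickly, both sides of the mincut go on to grow by a factor of order $1/x$. This gives width $x^{-3}$.
- Except with probability $O(x^2)$, the vertices $s$ and $t$ are not yet connected. We show that then $K$ is not much larger than $x^{-3}$. The proof uses only the order of the capacities, so it covers all $X$ at once.

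| capacities | result | source |
|---|---|---|
| $M\le(np)^{1/5}C$, $np\ge\log^3n$ | $K=1$ aa | [15] |
| $M=o(np/\log n)\cdot C$ | $K=1$ aa | proposition 1 |
| example, $p\ge2/n$, $k\le\zeta n$ | $P(K\ge k)\ge\zeta k^{-2/3}$ | theorem 1 |
| arbitrary | $P(K\ge k)\le k^{-2/3}n^{o(1)}$ | theorem 2 |

The closest earlier work is by Logan, Molloy and Prałat [11] and by Addario-Berry and Barrett [2]. They insert random edges while keeping some special vertices in different components, and show that a dominant component disappears at about $n^{1/3}$ special vertices. With two special vertices their process yields the undirected mincut when each capacity exceeds the sum of all smaller ones. Our example is modelled on that case, and we borrow their urn argument. The scale $x^{-3}$ also appears in the cubic volume growth of the minimum spanning tree [1]. These papers do not treat mincuts under general capacities, and we know of no published bound on $K$ that holds for every $X$.

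### 1.3 Graphs and properties

We first remove the directions, changing one pair of vertices at a time as McDiarmid [13] does for reachability. Mincuts are closed under union and intersection. So there are a smallest mincut $S^-$ and a largest mincut $S^+$, and $K=\min\{|S^-|,n-|S^+|\}$.

**Lemma 1** *Suppose the capacity pairs $(c_{uv},c_{vu})$ are independent for different $\{u,v\}$. Then the law of $(S^-,S^+)$ depends only on the laws of the individual $c_{uv}$.*

**Proof:** Fix all pairs except $\{u,v\}$. It suffices to show that $(S^-,S^+)$ is then a function of just one of $c_{uv},c_{vu}$. This is clear if $u$ or $v$ is $s$ or $t$.

Otherwise delete the two edges. Let $f_\emptyset,f_u,f_v,f_{uv}$ be the least capacities of cuts that contain exactly the indicated subset of $\{u,v\}$, and put $f=\min\{f_\emptyset,f_{uv}\}$. Submodularity gives $f_u+f_v\ge f_\emptyset+f_{uv}\ge2f$.

If $f_v>f$, no mincut contains $v$ without $u$, whatever the two capacities are, and $c_{vu}$ is irrelevant. The case $f_u>f$ is symmetric. In the remaining case all four numbers are equal. Then $S^-$ contains neither vertex, $S^+$ contains both, and both capacities are irrelevant. ∎

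From now on we take $c_{uv}=c_{vu}$ and identify a cut with its complement.

Give every unordered pair $e$ an independent *level* $\ell_e$, where $1+\ell_e$ is exponential with mean $n$. The pairs of level at most $x$ form a random graph $G_x$ with edge probability $p_x=1-e^{-(1+x)/n}$. For any $p$ and $X$ the capacities can be written as $Q(\ell_e)$ with $Q\ge0$ non-increasing; absent edges get capacity 0.

Let $N_x(S)$ be the number of edges of $G_x$ across the cut $S$. Sorting the crossing pairs by level shows:

$$\text{if }N_z(S')\le N_z(S)\text{ for all }z,\text{ then the capacity of }S'\text{ is at most that of }S. \tag{1}$$

Let $R_x(I)$ be the union of the components of $G_x$ that meet $I$. Suppose we reveal the edges of $G_x$ that touch $R_x(I)$. Then the levels of pairs outside this set remain unconditioned, and those of pairs leaving it are conditioned only to exceed $x$. We use this repeatedly.

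Let $W_x$ be the largest component of $G_x$, and put
$$L=\lceil\log^2n\rceil,\qquad \eta=\tfrac1{20},\qquad b_x=L/x^2,\qquad \Gamma=\{\eta(4/5)^i: i=0,1,\dots\}\cap[Ln^{-1/3},\eta].$$
We write $f\preceq g$ if $f\le L^{O(1)}g$ with an absolute exponent. The next two lemmas are proved in appendix B.2.

**Lemma 2** *Aa the following hold for all $x\in\Gamma$ and all vertex sets $S$.*

*(a) $1.5xn\le|W_x|\le2.5xn$. For every $y\ge x$, all components of $G_y$ other than $W_y$ have at most $b_x$ vertices.*

*(b) One of $S\cap W_x$ and $W_x\setminus S$ has at most $b_xN_x(S)$ vertices.*

*(c) For every $z\ge L$, $N_z(S)$ is within a factor 3 of $p_z|S|(n-|S|)$. In particular, $G_L$ is connected and has degrees at most $4L$.*

*(d) The graph $G_{5x/4}-W_x$ can be made acyclic by deleting $\preceq1$ edges.*

**Lemma 3** *For $x\in\Gamma$, the probability that $s$ and $t$ are connected in $G_x$ is $O(x^2)$.*

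## 2 The example

Put $\gamma=1/\log n$ and $y_j=\eta(1+\gamma)^{j-L}$ for $0\le j\le L$. Thus $y_0<n^{-1/3}$ and $y_L=\eta$. A pair is present if its level is at most the $x$ with $p_x=p$. This threshold is at least 1, because $p\ge2/n$. A present pair of level $\ell$ gets capacity
$$Q(\ell)=n^{2\,\#\{j\,:\,\ell\le y_j\}} .$$
This defines $X$, and $\log M=2(L+1)\log n$. One edge of $G_{y_j}$ outweighs all edges outside $G_{y_j}$ together. Hence:

$$\text{if }S'\text{ cuts a proper subset of the edges of }G_{y_j}\text{ cut by }S,\text{ then }S\text{ is not a mincut.}\tag{2}$$

We will choose a large constant $\alpha$, and then a much larger constant $\beta$. Let $\epsilon=y_i$ satisfy $\beta n^{-1/3}\le\epsilon\le1/\beta$. Let $\mathcal E$ be the event that $s$ and $t$ lie in different components $A$ and $B$ of $G_\epsilon$, with
$$\alpha\epsilon^{-2}\le|A|\le\epsilon n,\qquad 1.5\epsilon n\le|B|\le2.5\epsilon n .$$
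Write $R_y=R_y(\{s,t\})$.

**Lemma 4** *$P(\mathcal E)\ge\zeta_1\epsilon^2$ for a constant $\zeta_1>0$.*

**Lemma 5** *Given $\mathcal E$, with probability at least $0.9$ we have $|R_y|\ge1.2yn$ for all $y\in[\epsilon,\eta]$.*

**Lemma 6** *Given $\mathcal E$, with probability at least $1/3$ we have $K\ge\zeta_2\epsilon^{-3}$, for a constant $\zeta_2>0$.*

**Proof of theorem 1:** Let $\epsilon$ be the largest $y_i$ not exceeding $\min\{1/\beta,(\zeta_2/k)^{1/3}\}$. If $k\le\zeta n$ with $\zeta$ small, then $\epsilon$ exists, is at least half this minimum, and is at least $\beta n^{-1/3}$. Lemmas 4 and 6 give $P(K\ge k)\ge\zeta_1\epsilon^2/3=\Omega(k^{-2/3})$. ∎

### 2.1 The start

**Proof of lemma 4:** By (B4), for large $\beta$ the largest component of $G_\epsilon$ has between $1.5\epsilon n$ and $2.5\epsilon n$ vertices with probability at least $1/2$. By symmetry, the component $B$ of $t$ has such a size and avoids $s$ with probability at least $\epsilon/2$. Condition on $B$.

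Put $h=\lceil\alpha\epsilon^{-2}\rceil$, which is at most $\epsilon n/4$. Until $h$ vertices have been found, the exploration of $A$ dominates a branching process with offspring law $\mathrm{Bin}(n-|B|-h,p_\epsilon)$. This law has mean in $[1-2\epsilon,1]$.

By (B3), the total progeny equals $j$ with probability
$$j^{-1}P\big(\mathrm{Bin}(j(n-|B|-h),p_\epsilon)=j-1\big).$$
For $h\le j\le2h$, the value $j-1$ is within $O(\sqrt{\alpha})$ standard deviations of the mean. The local limit theorem therefore bounds this probability below by a constant times $j^{-3/2}$. Summing gives $P(|A|\ge h)\ge\zeta'\epsilon$, where $\zeta'>0$ depends only on $\alpha$.

Finally, $(n-|B|)p_\epsilon\le1-\epsilon/2$. So (B5) gives $E|A|\le2/\epsilon$, and $P(|A|>\epsilon n)\le2\epsilon/\beta^3$. For large $\beta$ this is at most $\zeta'\epsilon/2$. ∎

### 2.2 Growth

**Proof of lemma 5:** Let $\epsilon\le x\le\eta$ and $x'=5x/4$. Reveal the edges of $G_x$ touching $R_x$, and suppose $r=|R_x|\ge1.5xn$. We show that
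$$P(|R_{x'}|<1.5x'n)=O(1/(x^3n)).\tag{3}$$
Apply this at the levels $x=\epsilon(5/4)^j$. The failure probabilities sum to $O(\beta^{-3})$, and monotonicity of $R_y$ then gives the lemma.

To prove (3) we may assume $r<1.5x'n$. We use the exponential martingale familiar from epidemic models. Explore $R_{x'}$ by first processing all of $R_x$, and then one discovered vertex at a time. Continue with dummy steps after the exploration ends.

After $a\ge r$ vertices have been processed, the number $Z_a$ of undiscovered vertices has law $\mathrm{Bin}(n-r,e^{-u_a})$, where
$$u_a=\big((1+x')a-(1+x)r\big)/n .$$
The sequence $Y_a=Z_ae^{u_a}/(n-r)$ is a martingale with mean 1. Its variance is $(e^{u_a}-1)/(n-r)$, which is $O(x/n)$ for $a\le1.5x'n$.

If $|R_{x'}|=a$, then $Z_a=n-a$. Hence $\log Y_a=\psi_{x'}(a/n)-\psi_x(r/n)$, where $\psi_x(w)=(1+x)w+\log(1-w)$. We have
$$xw-\frac{w^2}2-\frac{w^3}{3(1-w)}\le\psi_x(w)\le xw-\frac{w^2}2 .$$
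For $1.5xn\le r\le a\le1.5x'n$ and $x\le1/20$ this gives
$$\log Y_a\ge\tfrac38x'^2-\tfrac18x^2-\tfrac38x^2\ge x^2/12 .$$
By Kolmogorov's maximal inequality, this happens for some such $a$ with probability $O((x/n)/x^4)$. This is (3). ∎

### 2.3 The two sides

**Proof of lemma 6:** Condition on $\mathcal E$ and on $A$ and $B$. For $j\ge i$ let $r_j=|R_{y_j}|$. Call a component $D$ of $G_{y_{j+1}}-R_{y_j}$ *single* if exactly one edge of $G_{y_{j+1}}$ joins it to $R_{y_j}$, and *multiple* if at least two do. These are the components that are added to form $R_{y_{j+1}}$.

Put $A_i=A$. Obtain $A_{j+1}$ from $A_j$ by adding every single component whose edge ends in $A_j$. Define $B_j$ in the same way from $B$.

Every mincut $S\ni s$ contains $A_j$ and avoids $B_j$. For $j=i$ this follows from (2). Now suppose a single component $D$ is attached to $A_j\subseteq S$. If $D\not\subseteq S$, then $S\cup D$ cuts a proper subset of the edges of $G_{y_{j+1}}$ cut by $S$, contrary to (2). The argument for $B_j$ is the same. Thus $K\ge\min\{|A_L|,|B_L|\}$.

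Let $g_j$ be the total size of the multiple components, and put $v_j=r_j^{-2}\sum_{D\text{ single}}|D|^2$. Suppose $w=r_j/n\ge1.2y_j$. Then $(n-r_j)p_{y_{j+1}}\le1-w/8$, so (B5) gives $E\sum_D|D|^3\le512n/w^3$. The number of edges from $D$ to $R_{y_j}$ is binomial with mean at most $|D|w\gamma y_j$. Hence, given the past,
$$E\,\frac{g_j}{r_j}\le\frac{512n}{w^3}\cdot\frac{(w\gamma y_j)^2}{wn}\le512\gamma^2,\qquad E\,v_j\le\frac{512n}{w^3}\cdot\frac{w\gamma y_j}{(wn)^2}\le\frac{512\gamma}{y_j^3n}.$$
We have $L\gamma^2\le2$ and $\sum_{j\ge i}\gamma y_j^{-3}\le2\epsilon^{-3}$. Put $\lambda=10240$. By lemma 5 and Markov's inequality, with probability at least $0.7$,
$$r_L\ge1.2\eta n,\qquad\sum_jg_j/r_j\le\lambda,\qquad\sum_jv_j\le\lambda/(\epsilon^3n).\tag{4}$$

Now condition on the vertex sets of all single and multiple components in all steps, and assume (4). The attachment points of the single components are still independent and uniform in the respective sets $R_{y_j}$. This is because later steps depend only on the set $R_{y_{j+1}}$.

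Let $\sigma_j=|A_j|/r_j$. Given the earlier attachments, $\sigma_{j+1}$ has mean $\theta_j\sigma_j$, where
$$1\ge\theta_j=1-g_j/r_{j+1}\ge e^{-g_j/r_j},$$
and has variance at most $v_j\sigma_j$. Therefore
$$E\sigma_L\ge e^{-\lambda}\sigma_i,\qquad\operatorname{Var}\sigma_L\le\sigma_i\lambda/(\epsilon^3n).$$
On $\mathcal E$ we have $\sigma_i\ge\alpha/(3.5\epsilon^3n)$. Chebyshev's inequality gives
$$P\big(\sigma_L<\tfrac12e^{-\lambda}\sigma_i\big)\le14\lambda e^{2\lambda}/\alpha ,$$
and we choose $\alpha$ to make this at most $1/4$. The same estimates hold for $|B_j|/r_j$. So with conditional probability at least $1/2$, both $|A_L|$ and $|B_L|$ are $\Omega(r_L/(\epsilon^3n))=\Omega(\epsilon^{-3})$. ∎

## 3 The upper bound

The main step replaces a cut by one that is no worse up to some level $y$, and that crosses few edges at the levels beyond $y$. Its statement does not involve the capacities.

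**Lemma 7** *There is a constant $\kappa$ such that aa the following holds. Let $x\in\Gamma$ and $y\in\Gamma\cup\{L\}$ with $y\ge x$. Let a cut $S$ and a number $\rho$ satisfy*
$$N_x(S)+1\le\rho x^3,\qquad L^\kappa\rho\,(y/x)^9\le n .$$
*Then there is a cut $S'$ of width at most $L^\kappa\rho$ such that*
$$N_z(S')\le N_z(S)\quad(z\le y),\qquad N_z(S')\le L^\kappa\rho z^3\quad(y\le z\le L).$$

It is proved in section 3.2. Repeated application gives the following.

**Lemma 8** *Let $\Lambda\ge20L$ be a power of $5/4$, and put $q=2+\lceil\log n/\log\Lambda\rceil$ and $\Phi=L^{(\kappa+4)q}$. Aa the following holds simultaneously for all non-increasing $Q\ge0$ and all $x\in\Gamma$ with $\Lambda^9\Phi x^{-3}\le n$. If $s$ and $t$ are not connected in $G_x$, then $K\le\Phi x^{-3}$.*

**Proof:** Let $S$ be a mincut of width $K$. Suppose a cut $S'$ has $N_z(S')\le N_z(S)$ for all $z\le y$. Then
$$N_z(S)\le N_z(S')\quad\text{for some }z\ge y.\tag{5}$$
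Otherwise $S'$ is a mincut by (1), and taking $z$ above all levels gives $|S'|(n-|S'|)<K(n-K)$. This contradicts the definition of $K$.

Put $\rho_i=L^{(\kappa+4)i}x^{-3}$. We proceed in rounds.

1. In round 0, apply lemma 7 to the component of $s$ in $G_x$, with $y=x$ and $\rho=\rho_0$. The resulting cut crosses no edge of $G_x$.
2. At the start of round $i\ge1$ we will have a level $x_i\in\Gamma$ with $N_{x_i}(S)+1\le\rho_ix_i^3$. Apply lemma 7 to $S$ at level $x_i$, with $\rho=\rho_i$. Take $y=\min\{\Lambda x_i,\eta\}$ if $x_i<\eta$, and $y=L$ if $x_i=\eta$.

In each round the ratio of the two levels is at most $\Lambda$, so lemma 7 applies as long as $i<q$. It gives a cut $S'$, and (5) gives a level $z\ge y$.

If $z\ge L$, lemma 2(c) gives $K\le18L^\kappa\rho_i\le\rho_{i+1}$, and we stop. Otherwise let $x_{i+1}$ be the largest element of $\Gamma$ not exceeding $z$. Then $x_{i+1}\ge y$ and $z\le20Lx_{i+1}$, so
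$$N_{x_{i+1}}(S)+1\le L^\kappa\rho_iz^3+1\le\rho_{i+1}x_{i+1}^3 ,$$
as the next round requires.

From round 1 on, the level grows by a factor at least $\Lambda$ until it reaches $\eta$. A round that starts at $\eta$ stops. So we stop in round $q-1$ at the latest, and $K\le\rho_q$. ∎

**Proof of theorem 2:** We may assume $k\le n$. Take $\log\Lambda=\sqrt{\log n\log\log n}+O(1)$, and put $\Psi=\Lambda^9\Phi$. Then $\log\Psi=O(\sqrt{\log n\log\log n})$.

Aa, if $s$ and $t$ are not connected in $G_x$ for some $x\in\Gamma$, then $K\le\Psi x^{-3}$. Indeed, either lemma 8 applies or this bound exceeds $n$.

If $k\le\Psi\eta^{-3}$, the claim is trivial. Otherwise take the smallest $x\in\Gamma$ with $\Psi x^{-3}<k$. Since $\Psi\ge L^3$, we have $x\le\frac54(\Psi/k)^{1/3}$. Lemma 3 now gives $P(K\ge k)=O((\Psi/k)^{2/3})$.

For $k\le n^{1-\delta}$, let $\Lambda$ be the largest power of $5/4$ not exceeding $n^{\delta/9}$, and use $\Psi=\Phi=(\log n)^{O(1/\delta)}$. The inequality $\Phi x^{-3}<k$ then implies the hypothesis of lemma 8, and the same calculation applies. ∎

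### 3.1 Cells

Fix $x\in\Gamma$ and assume the conclusions of lemma 2. Let $\mathcal T$ be the minimum spanning tree with respect to the levels. Deleting its edges inside $W_x$ leaves a forest $\mathcal F$. Each tree of $\mathcal F$ contains exactly one vertex of $W_x$, which we call its root. For $y\ge x$:

$$\text{if }v\in W_y,\text{ the path in }\mathcal F\text{ from }v\text{ to its root has all levels at most }y.\tag{6}$$

Using only $G_x$, partition $W_x$ into connected *blocks* of between $b_x$ and $5Lb_x$ vertices. To do this, root a spanning tree of $W_x$ and repeatedly remove a lowest subtree with at least $b_x$ vertices. Add the remainder to the last block removed. There are at most $m=x^3n$ blocks.

The *cell* of a block is the union of the trees of $\mathcal F$ rooted in it. The cells partition the vertex set.

A *chord* is a pair that is neither in $\mathcal T$ nor an edge of $G_x$ inside $W_x$. A chord of level $\ell$ is *late* if $\ell>x$ and both ends lie in $W_\ell$. Otherwise it is *early*. The ends of an early chord lie in one component of $G_{\max\{\ell,x\}}$ that is disjoint from $W_x$. So they lie in one tree of $\mathcal F$.

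**Lemma 9** *Aa the following hold for all $x\in\Gamma$.*

*(a) Every cell has $\preceq x^{-3}$ vertices. For $x\le z\le L$, it is touched by $\preceq(z/x)^3$ chords of level at most $z$.*

*(b) Let $y\in\Gamma\cup\{L\}$, $y\ge x$, and $L\le j\le m/(L^{\kappa_0}(y/x)^9)$, where $\kappa_0$ is a suitable constant. Among any $j$ cells, fewer than $3j/2$ late chords of level at most $y$ join distinct cells.*

**Proof:** *Sizes.* Condition on $G_x$ and on the vertex sets $D_1,D_2,\dots$ of the components that the giant absorbs after level $x$. By lemma 2(a) we may assume $|D_i|\le b_x$. Each $D_i$ is attached to an independent uniform vertex of the current giant, and joins the cell of that vertex.

Let $n_i$ be the size of the giant after $i$ absorptions, and put $w=b_x/n_0$. The share $\sigma_i$ of a given cell in the giant is a martingale with $\sigma_0\le5Lw$. Its increments are at most $w$ and have conditional variances at most $\sigma_{i-1}|D_i|^2/n_i^2$. Moreover,
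$$\sum_i|D_i|^2/n_i^2\le b_x\sum_i(1/n_{i-1}-1/n_i)\le w .$$
Stop the martingale when it exceeds $10Lw$. By (B2), this happens with probability at most $e^{-L}$.

Now $Lw\preceq1/m$, and $|W_y|\le\min\{n,20yn\}$ for $y\ge x$ by lemma 2(a). So aa every cell $U$ satisfies
$$|U|\preceq x^{-3},\qquad|U\cap W_y|\preceq y/x^3\quad(y\ge x).\tag{7}$$

*Late chords.* Condition on $G_x$ and on $\mathcal T$ with its levels, and assume (7). The levels of the chords outside $G_x$ are independent, each conditioned only to exceed a threshold. A pair can be a late chord of level at most $y$ only if both ends lie in $W_y$, and then it is one with probability at most $y/n$.

By (7), there is a number $d=L^{O(1)}(y/x)^3\ge L$ with two properties. The expected number of these chords touching a given cell is at most $d$, and the expected number between two given cells is at most $d/m$.

By (B1), aa at most $6d$ of them touch any cell, for all $y\in\Gamma\cup\{L\}$ with $y\ge x$. Rounding $z$ up to such a $y$ costs a factor at most $20L$. This proves (a) for late chords.

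Again by (B1), the probability that some set of $j$ cells violates (b) is at most
$$(em/j)^j\,(jd/m)^{3j/2}=(e^2d^3j/m)^{j/2}.$$
This is at most $e^{-j}$ for $j\le m/(e^4d^3)$. Summing over $j\ge L$ proves (b).

*Early chords.* An early chord of level at most $x$ is the highest edge of a cycle in $G_x-W_x$. An early chord with level in $(y,5y/4]$, where $x\le y\in\Gamma$, is the highest edge of a cycle in $G_{5y/4}-W_y$. In any graph, the edges that are highest on some cycle form a smallest set whose deletion leaves a forest. So lemma 2(d) shows that there are $\preceq1$ early chords of level at most $\eta$ in total.

For $\eta<z\le L$, at most $4L|U|\preceq(z/x)^3$ edges of $G_z$ touch a cell $U$ at all. ∎

### 3.2 Replacing a cut

**Proof of lemma 7:** Let $N=N_x(S)$. By lemma 2(b), after complementing $S$ if necessary, we have $|S\cap W_x|\le b_xN$. At most $N$ blocks lie inside $S$. At most $N$ further blocks meet $S$, because each of these contains a cut edge of $G_x$.

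*Step 1: a small set of cells.* Mark the cells of these blocks, and the cells containing $s$ and $t$. As long as some unmarked cell is joined to the marked cells by at least two late chords of level at most $y$, mark it too.

Put $h=2N+2+L$. After $3h$ additions we would have between $3h$ and $4h$ cells, joined by at least $6h$ late chords. For large $\kappa$ the hypothesis gives $4h\le m/(L^{\kappa_0}(y/x)^9)$, so this contradicts lemma 9(b). Hence the union $H$ of the marked cells consists of at most $4h\preceq\rho x^3$ cells. By lemma 9(a),
$$|H|\preceq\rho,\qquad\text{and }\preceq\rho z^3\text{ chords of level at most }z\text{ touch }H\quad(x\le z\le L).\tag{8}$$

*Step 2: restriction to $H$.* The set $S\cap H$ is a cut and agrees with $S$ on $W_x$. We claim that $N_z(S\cap H)\le N_z(S)$ for all $z\le y$.

Let $e$ be an edge of level $\ell\le y$ that is cut by $S\cap H$ but not by $S$. It joins $S\cap H$ to a vertex $v\in S\setminus H$, and $v\notin W_x$. Its ends lie in different cells, so $e$ is a late chord and $v\in W_\ell$.

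The cell $U$ of $v$ is unmarked, so the root of $v$ is outside $S$. By (6), the path from $v$ to its root contains an edge $e'$ of level at most $\ell$ that is cut by $S$. This edge lies inside $U$, so it is not cut by $S\cap H$.

An unmarked cell has at most one late chord of level at most $y$ to $H$. So the map $e\mapsto e'$ is injective, and the claim follows.

*Step 3: removing needless cuts in the forest.* Consider the cuts $S'\subseteq H$ that agree with $S$ on $W_x$ and satisfy $N_z(S')\le N_z(S)$ for all $z\le y$. By step 2 there is at least one. Choose one that cuts the fewest edges of $\mathcal F$.

Deleting these edges splits $\mathcal F$ into pieces, each lying on one side of the cut. The number of deleted edges equals the number of pieces without a root, and all such pieces lie in $H$.

Every rootless piece contains $s$, $t$, or an end of a chord of level at most $y$. Otherwise we could move it to the other side. All edges of $\mathcal F$ leaving it would cease to be cut, and no other edge of level at most $y$ would be affected. This contradicts the choice of $S'$.

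By (8), $S'$ therefore cuts $\preceq\rho y^3$ edges of $\mathcal F$. It cuts at most $N\le\rho x^3$ edges of $G_x$ inside $W_x$. Every other pair that it cuts is a chord touching $H$. So (8) gives $N_z(S')\preceq\rho z^3$ for $y\le z\le L$, and $|S'|\le|H|\preceq\rho$. The exponents hidden here do not depend on $\kappa$, so a large $\kappa$ covers them all. ∎

## 4 Extensions

### 4.1 Moments

Summing the bounds of theorems 1 and 2 over $k$ gives the following.

**Corollary 1** *For $p\ge2/n$ and fixed $\theta>0$,*
$$\sup_X E\,K^\theta=n^{\max\{0,\ \theta-2/3\}+o(1)} .$$

### 4.2 Algorithms with a fallback

When $K\ge2$, no flow saturates a cut of width 1. So on our example the algorithm of [15] calls its worst-case procedure with probability bounded away from 0. This happens although $\log C=O(\log^3n)$, so that the time bound of [15] would be polylogarithmic if it applied.

More generally, suppose that a first stage solves exactly the instances with $K<k$, and that time $T$ is charged for each remaining instance. Let $p\ge2/n$ and $k\le\zeta n$. By theorems 1 and 2, the expected charge for the worst $X$ is
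$$T\,k^{-2/3}\,n^{o(1)} .$$
For $T=n^\tau$ with $\tau>2/3$, no such $k$ makes the charge subpolynomial. For $0<\tau\le2/3$, it is subpolynomial for every $X$ exactly when $k\ge n^{3\tau/2-o(1)}$.

For instance, the algorithm of [4] has depth $\tilde O(\sqrt n\log M)$. If this is charged, the first stage must reach width $n^{3/4-o(1)}$. These are limits on this way of designing and analysing an algorithm, not time lower bounds for all maxflow algorithms.

### 4.3 The capacity condition

For completeness we record how far the exponent $1/5$ can be raised if one insists on $K=1$. The first half is the usual sampling argument for cuts (cf. [9]).

**Proposition 1** *If $0\le X\le M$ and $npC/(M\log n)\to\infty$, then $K=1$ aa. For every fixed $\theta>0$ and $np\ge\theta\log n$, there is an $X$ with $npC/(M\log n)\ge\theta$ and $P(K\ge2)\ge n^{-2\theta-o(1)}$.*

**Proof:** A cut of width $j$ has expected capacity $pCj(n-j)$. By (B1), it deviates from this by more than a fifth with probability $n^{-\omega(1)j}$. So aa no cut does, and then the cuts of width 1 are the cheapest.

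For the second part let $X=n^2$ with probability $\theta\log n/(np)$, and $X=1$ otherwise. Consider the graph of heavy edges. With probability at least $n^{-2\theta-o(1)}$, the component of $s$ in this graph is a single edge $sv$ with $v\ne t$, and $t$ is not isolated. The cut $\{s,v\}$ is then cheaper than both cuts of width 1. ∎

## 5 Conclusion

Without a capacity condition, the mincut of a random network need not lie at the source or the terminal. Its width nevertheless has a tail bounded by $k^{-2/3}n^{o(1)}$, and capacities of $O(\log^3n)$ bits attain the exponent. We have not been able to replace the factor $n^{o(1)}$ by a constant. We also do not know the worst tail for polynomially bounded capacities.

## A Notation

| symbol | meaning |
|---|---|
| $K$ | least width of a mincut |
| $\ell_e$, $Q(\ell_e)$ | level and capacity of the pair $e$ |
| $G_x$, $p_x$ | graph of pairs of level at most $x$, and its edge probability |
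| $W_x$ | largest component of $G_x$ |
| $R_x(I)$ | union of the components of $G_x$ meeting $I$ |
| $N_x(S)$ | number of edges of $G_x$ across $S$ |
| $L$, $\eta$, $b_x$ | $\lceil\log^2n\rceil$, $1/20$, $L/x^2$ |
| $\Gamma$ | geometric grid of levels between $Ln^{-1/3}$ and $\eta$ |
| $\preceq$ | at most, up to a fixed power of $L$ |

## B Probability theory

### B.1 Standard results

**(B1) Chernoff bounds.** Let $Y$ be a sum of independent variables in $[0,1]$ with $EY=\mu$. For $u,h>0$,
$$P(Y\le\mu-u)\le e^{-u^2/(2\mu)},\qquad P(Y\ge\mu+u)\le e^{-u^2/(2(\mu+u))},\qquad P(Y\ge h)\le(e\mu/h)^h .$$

**(B2) Freedman [7].** Suppose a martingale has increments at most $w$, and its conditional variances sum to at most $v$. Then it ever rises by $u$ with probability at most $\exp(-u^2/(2v+2wu/3))$.

**(B3) Dwass [5].** The total progeny of a branching process with one ancestor equals $j$ with probability $j^{-1}P(\xi_1+\dots+\xi_j=j-1)$. Here the $\xi_i$ are independent and have the offspring law.

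**(B4) Bollobás [3], Łuczak [12].** If $\epsilon\to0$ and $\epsilon^3n\to\infty$, the size of the largest component of $G(n,(1+\epsilon)/n)$, divided by $\epsilon n$, tends to 2 in probability.

**(B5) Subcritical components.** If $n'p'\le\mu<1$, the component $D$ of a given vertex in $G(n',p')$ satisfies $E|D|\le(1-\mu)^{-1}$ and $E|D|^2\le(1-\mu)^{-3}$. This follows from domination by a branching process.

**(B6) Erdős and Pósa [6].** In a graph without $j$ vertex-disjoint cycles, some $O(j\log j)$ vertices meet all cycles.

### B.2 The giant component

Results of this kind are well known (see [12, 14]). We give proofs because we need very small failure probabilities.

**Proof of lemma 2:** *(c)* Apply (B1) with relative error $1/3$ at the edge probabilities $p_L,2p_L,4p_L,\dots$ below 1, and at 1. A set of width $j$ fails with probability $e^{-\Omega(jL)}$, and there are at most $2n^j$ such sets. Monotonicity covers the intermediate levels.

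*A size estimate.* Let $|I|=j$. Exploring from $I$ one vertex at a time gives
$$P(|R_y(I)|=a)\le P\big(\mathrm{Bin}(n-j,\,1-e^{-(1+y)a/n})=a-j\big).$$
We use the inequalities $w-w^2/2\le1-e^{-w}\le w/(1+w/2)$.

If $y\ge x$ and $a<1.5xn$, the mean of the binomial is at least $a-j+ax/6$. If $y=x$, $a>2.5xn$ and $a\ge jb_x/2$, the mean is at most $a-0.23ax\le a-j-ax/6$. In both cases (B1) gives
$$P(|R_y(I)|=a)\le e^{-x^2a/80}.\tag{9}$$
Call $[1.5xn,2.5xn]$ the *window*.

*(a)* Apply (9) to the sets $I=\{1,\dots,j\}$ for $j=1,\dots,n$. Aa $|R_x(I)|$ never lies in $[b_x,1.5xn)$, so some component has more than $b_x$ vertices. Apply (9) also to all $I$ with $|I|\le2$. Aa each such component, and the union of any two of them, has its size in the window. So there is exactly one.

A second component with more than $b_x$ vertices could appear later only through a merger of two small ones. Its size would then lie in $(b_x,2b_x]$. Edges arrive at total rate at most $n/2$, so with probability at least $e^{-1/2}$ this component is still present at the next multiple of $1/n$. By (9), aa no component of such a size exists at any multiple of $1/n$ in $[x,L+1]$. Beyond level $L$ the graph is connected.

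*(b)* Suppose $S$ violates (b), and let $N\ge1$ edges of $G_x$ join $S\cap W_x$ to $W_x\setminus S$. Delete these edges. Each of the sets $S\cap W_x$, $W_x\setminus S$ and $W_x$ is now a union of at most $2N$ components, and has more than $Nb_x$ vertices. Their three sizes cannot all lie in the window.

So the new graph belongs to the family $\mathcal B_N$ of graphs in which some union of at most $2N$ components has a size above $Nb_x$ and outside the window. By (9), $P(G_x\in\mathcal B_N)\le n^{4N}e^{-NL/80}$.

For a fixed set $E_0$ of $N$ pairs,
$$P(E_0\subseteq G_x,\ G_x-E_0\in\mathcal B_N)\le\Big(\frac{p_x}{1-p_x}\Big)^NP(G_x\in\mathcal B_N)\le P(G_x\in\mathcal B_N).$$
Summing over $E_0$ and $N$ gives at most $\sum_{N\ge1}n^{6N}e^{-NL/80}=n^{-\omega(1)}$.

*(d)* Fix a vertex $v$, condition on $R_x(\{v\})$, and suppose that this set has at least $1.5xn$ vertices. The rest of $G_{5x/4}$ is a random graph $G(n',p')$ with $n'p'\le(1-1.5x)(1+1.25x)\le1$.

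Its expected number of cycles is at most $\sum_{i=3}^n1/(2i)\le\log n$. So it has $L$ vertex-disjoint cycles with probability at most $(\log n)^L/L!=n^{-\omega(1)}$. Take a union bound over $v$. Then (B6) and the degree bound in (c) give (d). ∎

**Proof of lemma 3:** By symmetry the probability is at most $n^{-2}E\sum_D|D|^2$, where $D$ runs over the components of $G_x$. The event that lemma 2(a) fails contributes $n^{-\omega(1)}$. On its complement, $|W_x|^2\le6.25x^2n^2$ and
$$\sum_{D\ne W_x}|D|^2\le\frac1{1.5xn}\sum_{v:\,|R_x(\{v\})|\ge1.5xn}\ \sum_{D\not\ni v}|D|^2 .$$
Given $R_x(\{v\})$, the inner sum has mean at most $2n/x$ by (B5). The expected number of terms in the outer sum is at most $3xn$. So the right side has mean at most $4n/x\le x^2n^2$. ∎
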